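# AN $n^{1/7}$ NOISE THRESHOLD FOR APPROXIMATING DISTRIBUTIONS OF PRIVATE HISTOGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differentially private histogram is often analyzed as if the counts were Gaussian before the privacy noise was added. Wang, Kifer, Lee and Karwa gave a general recipe for such approximating distributions and showed that their accuracy need not survive post-processing.

We determine how much noise is needed for the approximation to survive all post-processing, uniformly over the number of cells and the cell probabilities, when the mechanism may be redesigned freely. For $n$ multinomial records, the threshold for the noise per cell is $n^{1/7}$. If the approximating distribution perturbs the Gaussian counts by $o(n^{1/7})$ in the normalized $L_4$ norm, no algorithm can match it, private or not: for some multinomial distribution, a quartic statistic has Kolmogorov-Smirnov error tending to 1. Conversely, if $\sigma/n^{1/7}\to\infty$, we construct a mechanism whose output is within $o(1)$ total variation distance of the recipe's approximation for Gaussian noise of variance $\sigma^2$. Its zCDP parameter is asymptotically that of the Gaussian mechanism.

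## 1. Introduction

Tests and confidence intervals computed from a privacy-preserving release must account for both sampling error and privacy noise. Wang et al. [2018] proposed a general way to do so. If a statistic $\mathbf S$ has a classical approximation $\mathbf W$ and a mechanism $M$ releases $M(\mathbf S)$, their recipe approximates any derived statistic $\phi(M(\mathbf S))$ by $\phi(M(\mathbf W))$. In their main application, $\mathbf S$ is a Multinomial$(n,\theta)$ table with $k$ cells, and $\mathbf W$ is Gaussian with the same mean and covariance.

They proved that additive noise does not increase the Kolmogorov-Smirnov error. They also showed, with a specially constructed pair of distributions, that $\phi$ can increase it to 1 (their Theorem 5.9). Their simulations suggested that this is atypical. A routine moment calculation shows that post-processing can break the approximation for ordinary tables too, once there are many cells.

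**Example 1.1.** *Let $\theta$ be uniform on $k=\lceil n/\sigma^2\rceil$ cells, where $1\le\sigma\le\sqrt n$, and add $N(0,\sigma^2)$ noise to each count. Let $\phi(\vec y)=\sum_j(y_j-n/k)^3$. Its mean is $0$ under the approximating distribution and $n(1-1/k)(1-2/k)$ under the true one. Both variances are $O(n\sigma^4)$. In the first case this holds because the terms are negatively correlated. In the second it follows from the Efron-Stein inequality, with each record contributing $O(\sigma^4)$ and each noise variable $O(\sigma^6)$. So if $\sigma=o(n^{1/4})$, the upper-tail test calibrated by the recipe has Type I error tending to 1.*

One could respond by restricting the statistics that analysts may compute, or by restricting the tables that may be released. We ask what is possible without either restriction, if the mechanism may be changed instead.

The failure in Example 1.1 comes from skewness, so a mechanism could try to cancel it with noise skewed in the other direction. The following heuristic suggests how far this can go. A cell with expected count $\lambda$ needs noise with variance $\sigma^2$ and third moment about $-\lambda$. By Cauchy-Schwarz, such noise has fourth moment at least $\lambda^2/\sigma^2$. Once $\lambda$ exceeds a constant times $\sigma^3$, the released count therefore has excess kurtosis of order $\sigma^{-2}$. About $\sigma^4$ such cells reveal this, and filling them takes $n\approx\sigma^7$ records.

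We prove that this exponent is correct. Our contributions are the following.

- **A lower bound for all mechanisms** (Theorem 5.1). Suppose an approximating distribution perturbs $\mathbf W$ by at most $s\ge1$ in the normalized $L_4$ norm, except with probability $\beta$. For a suitable $k\le n$, every algorithm has Kolmogorov-Smirnov error at least $1-\beta-O((s^7/n)^{1/4})$ for some $\theta$ and some quartic statistic.
- **A mechanism with the matching exponent** (Theorem 5.2). If $n\to\infty$ and $\sigma^7/n\to\infty$, a mechanism with data-dependent noise produces the distribution of $\mathbf W+N(\vec0,\sigma^2\mathbf I)$ up to $o(1)$ in total variation. This holds uniformly over all $k$ and $\theta$, including sparse tables, under $(1+o(1))\sigma^{-2}$-zCDP.

Section 2 discusses related work and Section 3 fixes notation. Section 4 describes the guarantee we ask for. Section 5 states the results, and Section 6 applies them to chi-squared testing. Proofs are in Appendix A.

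## 2. Related Work

Gaboardi et al. [2016] and Rogers and Kifer [2017] calibrated private chi-squared tests with approximations that retain the privacy noise. Wang et al. [2018] unified such approximations and proved relative guarantees for them. Awan et al. [2026] justify Bayesian approximations for noisy sums in total variation, in fixed dimension.

Several central limit theorems exploit independent Gaussian noise, for example in relative entropy [Bobkov and Marsiglietti, 2019] and over rectangles [Chernozhukov et al., 2020]. They concern a given noisy sum. By Example 1.1, the noisy sum itself is not Gaussian in total variation when $n^{1/7}\ll\sigma\ll n^{1/4}$, a range that our mechanism covers.

The closest work is on Le Cam's deficiency, which measures how well one statistical model can be turned into another by randomization. For multinomial and Gaussian models, Carter [2002] proved a bound of order $k\log k/\sqrt n$, and Ouimet [2021] improved it to $k/\sqrt n$. Both assume that ratios of cell probabilities are bounded. For density estimation, Brown and Zhang [1998] and Ray and Schmidt-Hieber [2018] proved lower bounds by comparing Bayes risks, and we follow that general strategy. Their Gaussian targets carry no added noise. Added noise can only make a target easier to simulate, so their lower bounds do not transfer. We are not aware of an earlier determination of the noise level at which the deficiency vanishes for all $k$ and $\theta$.

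Our construction uses several known ideas. Cancelling cumulants with Hermite polynomials comes from Edgeworth expansions, and the obstruction in Section 1 is a weak form of Pearson's inequality between skewness and kurtosis. Lou et al. [2024] build reductions between models by approximating an exact signed kernel with a probability kernel, as we do. Poissonization is standard in this area [Nussbaum, 1996, Low and Zhou, 2007]. We undo it with Stein's method and the Poisson identity of Chen [1975].

## 3. Notation and Background

**3.1. Concepts in Privacy.** Let $D_\alpha$ be the Rényi divergence of order $\alpha$.

**Definition 3.1** (Bun and Steinke [2016]). *A mechanism $M$ satisfies $\rho$-zCDP if $D_\alpha(M(D)\|M(D'))\le\rho\alpha$ for all $\alpha>1$ and all datasets $D,D'$ that differ in the value of one record.*

We use the following facts from Bun and Steinke [2016].

- $D_\alpha$ does not increase under post-processing, is subadditive under adaptive composition, and is jointly quasi-convex.
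- $D_\alpha(N(a,\sigma^2)\|N(a',\sigma^2))=\alpha(a-a')^2/(2\sigma^2)$.
- If a density ratio lies in $[e^{-\epsilon},e^{\epsilon}]$, then $D_\alpha\le\alpha\epsilon^2/2$.

In particular, adding $N(0,\sigma^2)$ noise to each cell of a table satisfies $\sigma^{-2}$-zCDP.

**3.2. Other Notation.** Throughout,
$$\mathbf S\sim\text{Multinomial}(n,\theta),\qquad \mathbf W\sim N(n\theta,n\Sigma_\theta),\qquad \Sigma_\theta=\text{diag}(\theta)-\theta\theta^t.$$
The symbols $Z$ and $\mathbf Z$ denote standard Gaussians independent of everything else, and $\varphi$ is the density of $Z$. The Hermite polynomials are defined by $e^{zu-z^2/2}=\sum_iH_i(u)z^i/i!$.

We write $d_{KS}$ and $d_V$ for the Kolmogorov-Smirnov and total variation distances. The Hellinger distance is given by $d_H^2=\int(\sqrt f-\sqrt g)^2$. Recall that $d_{KS}\le d_V\le d_H$ and that $d_H^2$ is subadditive over products. The letters $c,C$ denote positive constants that may change between occurrences.

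## 4. Desiderata for Approximating Distributions

**4.1. Generality.** A curator who publishes a table knows neither $\theta$ nor the statistic that will be computed from it. We therefore ask for a guarantee that holds for all $\theta$ and all $\phi$, which is a uniform guarantee in total variation. Mechanisms may depend on $n$, $k$ and the noise level, but not on $\theta$.

For Gaussian noise, the best achievable error is
$$\Delta_n(\sigma)=\sup_k\ \inf_M\ \sup_\theta\ d_V\big(M(\mathbf S),\ \mathbf W+\sigma\mathbf Z\big),$$
where the infimum is over all randomized maps. Since $\mathbf S$ is sufficient, access to the individual records would not change this quantity.

**4.2. Limited Distortion.** A mechanism that ignores its input is approximated perfectly by the recipe. A lower bound must therefore require the approximating distribution to stay near $\mathbf W$.

**Definition 4.1.** *A randomized map $M':\mathbb R^k\to\mathbb R^k$ has distortion $(s,\beta)$ if, for every $\theta$,*
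$$P\Big(\frac1k\sum_{j=1}^k\big(M'(\mathbf W)[j]-\mathbf W[j]\big)^4>s^4\Big)\le\beta.$$

The perturbation may be biased, correlated across cells, and dependent on the input. By Chebyshev's inequality, independent $N(0,\sigma^2)$ noise has distortion $(2\sigma,1/k)$, and independent Laplace noise of scale $b$ has distortion $(4b,1/k)$.

## 5. The Noise Threshold

**5.1. Degradation That No Mechanism Avoids.**

**Theorem 5.1.** *There is an absolute constant $C$ such that, for all $n\ge1$ and $s\ge1$, some $k$ with $n/(Cs^3)\le k\le n$ has the following property. Let $M'$ have distortion $(s,\beta)$, and let $M$ be any randomized map from tables to $\mathbb R^k$. Then there are a probability vector $\theta$ and a polynomial $\phi$ of degree at most four such that*
$$d_{KS}\big(\phi(M(\mathbf S)),\ \phi(M'(\mathbf W))\big)\ \ge\ 1-\beta-C\,(s^7/n)^{1/4}.$$

The proof of Theorem 5.1 is in Appendix A.1.

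The case $M=M'$ is the recipe of Wang et al. [2018]. Allowing $M\ne M'$ shows that no other mechanism, and no repair applied to a release, can make that approximating distribution correct.

**5.2. A Matching Guarantee.**

**Theorem 5.2.** *For every $\delta>0$ there is a constant $C_\delta$ with the following property. If $n\ge C_\delta$ and $\sigma^7\ge C_\delta n$, then for every $k$ there is a mechanism $M$ satisfying $(1+\delta)\sigma^{-2}$-zCDP such that*
$$\sup_\theta\ d_V\big(M(\mathbf S),\ \mathbf W+\sigma\mathbf Z\big)\le\delta.$$

The proof of Theorem 5.2 is in Appendix A.5. Combining it with Theorem 5.1 for $s=\max(1,2\sigma)$ gives the threshold.

**Corollary 5.3.** *Let $n\to\infty$. If $\sigma_n/n^{1/7}\to0$, then $\Delta_n(\sigma_n)\to1$. If $\sigma_n/n^{1/7}\to\infty$, then $\Delta_n(\sigma_n)\to0$.* □

**5.3. The Mechanism.** First consider one Poisson$(\lambda)$ count $x$, and draw $y\sim\text{Binomial}(x,1/2)$. Then $y$ and $x-y$ are independent Poisson$(\lambda/2)$ variables. Define
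$$\psi(t)=(2+2t+t^2)e^{-t}-1=1-t^3/3+O(t^4).$$
This function is chosen so that
$$E\big[e^{tx}\psi(t)^y\big]=e^{\lambda(t+t^2/2)}.\tag{1}$$
Noise with moment generating function $\psi(t)^ye^{\sigma^2t^2/2}$ would thus make the count exactly Gaussian. This function does not in general belong to a probability distribution, so we approximate it.

Let $\psi_r(y)$ be the coefficient of $t^r$ in $\psi(t)^y$. For complex $|t|\le1$ we have $|\psi(t)-1|\le2|t|^3$. So for $b\ge1$ and integers $0\le y\le b^3$, we have $|\psi^{y+1}-\psi^y|\le15b^{-3}$ on the circle $|t|=1/b$. Cauchy's estimate then gives, for $r\ge1$,
$$|\psi_r(y+1)-\psi_r(y)|\,b^{-r}\le15b^{-3},\qquad|\psi_r(y)|\,b^{-r}\le15\,y\,b^{-3}.\tag{2}$$

Fix bounded functions $q_1,\dots,q_{41}$ supported on $[-1,1]$ such that $\int q_rH_i\varphi=i!\,\mathbb 1_{\{i=r\}}$ for $0\le i\le41$. They exist because $H_0,\dots,H_{41}$ are linearly independent on $[-1,1]$. Put $c_0=1/(30+30\sum_r\|q_r\|_\infty)$. We use two kinds of noise.

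- **Light noise** with scale $b$ and input $y\le c_0b^3$ is $b\zeta$, where $\zeta$ has density
$$\varphi(u)\Big[1+\sum_{r=3}^{41}\psi_r(y)b^{-r}q_r(u)\Big].$$
- **Jump noise** with scale $\tau$ and input $y\ge0$ is $\tau\zeta$, where $\zeta$ has density
$$p\,\varphi(u+a)+\varphi(u)\Big[1-p+pa\,q_1(u)-\frac{pa^2}2q_2(u)-\frac{pa}6q_3(u)\Big],$$
with $a=2y/(c_0\tau^3)$ and $p=c_0/(1+a^2)$.

Both brackets lie in $[1/2,3/2]$, by (2) and the choice of $c_0$. Both noises have mean zero and variance equal to the squared scale, and both are exactly Gaussian when $y=0$. Light noise matches many moments but accepts only limited inputs. Jump noise matches three moments for every input, at the cost of a larger fourth moment.

Fix $\eta\in(0,1/4]$, let $\sigma$ be large, and set
$$b=\sigma^{4/5},\qquad\tau=\eta\sigma,\qquad\sigma_0^2=\sigma^2-b^2-2\tau^2,$$
$$m_1=\lfloor c_0b^3\rfloor,\qquad m_2=\lfloor c_0\tau^3\rfloor,\qquad m_3=\lfloor\sigma^{7/2}\rfloor.$$

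**The cell mechanism $K$.** On input $x$:

1. Draw $y\sim\text{Binomial}(x,1/2)$.
2. Set $y_1=\min(y,m_1)$, $y_2=\min(y-y_1,m_2)$ and $y_3=\min(y-y_1-y_2,m_3)$.
3. Let $\xi$ be the sum of three independent noises: light with scale $b$ and input $y_1$, light with scale $\tau$ and input $y_2$, and jump with scale $\tau$ and input $y_3$.
4. Return $K(x)=x+\xi+G$, where $G\sim N(0,\sigma_0^2)$.

In the next three lemmas, $\sigma$ is sufficiently large in terms of $\eta$. In particular, $b\le\tau$ and $\sigma_0^2\ge\sigma^2/2$. The constant $C$ is absolute, and $C_\eta$ depends only on $\eta$. The first lemma says that the correction has negligible privacy cost.

**Lemma 5.4.** *Let $\nu_x$ be the density of $\xi$ on input $x$. If $|x-x'|=1$, then $D_\alpha(\nu_x\|\nu_{x'})\le C\alpha\sigma^{-24/5}$ for all $\alpha>1$.*

The proof is in Appendix A.2. The second lemma bounds the error of a cell in proportion to its expected count. This is what removes the dependence on $k$.

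**Lemma 5.5.** *For every $\lambda\ge0$ and $x\sim\text{Poisson}(\lambda)$,*
$$d_H^2\big(K(x),\ N(\lambda,\lambda+\sigma^2)\big)\le C_\eta\,\lambda/\sigma^7.$$

The proof is in Appendix A.3. To return to a fixed sample size, the approximation must also hold jointly with the total count.

**Lemma 5.6.** *Let $x_j\sim\text{Poisson}(\lambda_j)$, $W_j^*\sim N(\lambda_j,\lambda_j)$ and $U\sim\text{Uniform}[0,1]$ all be independent, with $\sum_j\lambda_j=n'>0$. Let $\mathbf V=(K(x_j))_j$, using independent runs of $K$. Put $N=\sum_jx_j$ and $N^*=\sum_jW^*_j$. Then*
$$d_V\big((\mathbf V,N+U),\ (\mathbf W^*+\sigma\mathbf Z,N^*)\big)\le C\Big(\eta+\frac1\sigma+\frac1{\sqrt{n'}}\Big)+C_\eta\sqrt{n'/\sigma^7}.$$

The proof is in Appendix A.4.

**The table mechanism $M$.** Its final noise level is $\sigma_*=(1+\eta)\sigma$.

1. Set $n'=n-\sqrt{n/\eta}$. Draw $N\sim\text{Poisson}(n')$ and $U\sim\text{Uniform}[0,1]$, and put $r=n/(N+U)$.
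2. If $r\notin[1,1+\eta]$, return $\vec0$.
3. Otherwise, keep $N$ records chosen at random without replacement, and apply $K$ to each resulting count to obtain $\mathbf V$.
4. Return $r\mathbf V+\sqrt{\sigma_*^2-r^2\sigma^2}\,\mathbf Z$.

## 6. Applications

**6.1. Input Perturbation.** Adding Laplace noise of scale $2/\epsilon$ to each cell satisfies $\epsilon$-differential privacy [Dwork et al., 2006]. If $\epsilon n^{1/7}\to\infty$, Theorem 5.1 shows that no algorithm matches the corresponding approximating distribution uniformly over $k$ and $\theta$. The same holds for the Gaussian mechanism when $\rho n^{2/7}\to\infty$. Both ranges include every fixed privacy budget.

Quartic polynomials are the class that Wang et al. [2018, Section 6.4] propose to control for independence testing. Theorem 5.1 shows that, in Kolmogorov-Smirnov distance, this class already has the same threshold as arbitrary post-processing. It does not assert that Pearson's statistic itself is poorly approximated.

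**6.2. Chi-squared Tests with Estimated Parameters.** An independence test may estimate $\theta$, compute a statistic and simulate a critical value, all from one noisy table. The resulting dependence falls outside the guarantees of Wang et al. [2018, Section 6.3].

The whole procedure is nevertheless a randomized function of the release. With the mechanism of Theorem 5.2, its rejection probability is within $\delta$ of its rejection probability in the Gaussian model, under every null and every alternative. Any test of level $\alpha$ in the Gaussian model therefore has level at most $\alpha+\delta$ on multinomial data, with no condition on the expected counts.

## 7. Conclusions

For multinomial tables, $n^{1/7}$ is the noise scale at which the Gaussian approximating distribution can be made valid for every table and every analysis. Below that scale, cancelling skewness leaves detectable kurtosis. Above it, the cancellation costs a vanishing fraction of the zCDP budget.

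We have not determined the exact error when $\sigma$ is a constant multiple of $n^{1/7}$. The construction is for zCDP rather than pure differential privacy, and its constants are far too large for direct practical use.

## Appendix A. Proofs

Symbols introduced within a subsection are local to it.

### A.1. Proof of Theorem 5.1.

We put a prior on $\theta$ and construct a quartic whose posterior mean given Poisson counts is a sum of squares, whatever the algorithm outputs. Given Gaussian counts and limited distortion, its posterior mean is negative.

Define polynomials $Q_r(\gamma,y)$ by $\exp(t(y+1)-\gamma(e^t-1))=\sum_rQ_r\,t^r/r!$. With $v=y+1-\gamma$,
$$Q_2=v^2-\gamma,\qquad Q_3=v^3-3v\gamma-\gamma,\qquad Q_4=v^4-6v^2\gamma-4v\gamma+3\gamma^2-\gamma.$$
For $L\ge1$, let $\ell=Q_4+2LQ_3+L^2Q_2$. We first need an intermediate result.

**Lemma A.1.** *Let $\Gamma\ge0$ have a finite moment generating function near $0$. Suppose its cumulants satisfy $\kappa_1\ge1/2$ and $|\kappa_r|\le C\kappa_1$ for $r\le8$. For fixed $y$, put*
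$$c_1=y+1-\kappa_1,\qquad c_2=-\kappa_1+\kappa_2,$$
$$c_3=-\kappa_1+3\kappa_2-\kappa_3,\qquad c_4=-\kappa_1+7\kappa_2-6\kappa_3+\kappa_4.$$
*Then, evaluating the polynomials at $(\Gamma,y)$,*
$$EQ_2=c_1^2+c_2,\qquad EQ_3=c_1^3+3c_1c_2+c_3,$$
$$EQ_4=c_1^4+6c_1^2c_2+3c_2^2+4c_1c_3+c_4,$$
*and $\operatorname{Var}\ell\le C(\kappa_1^4+\kappa_1L^6+\kappa_1c_1^6)$.*

*Proof.* The logarithm of the expected generating function is
$$t(y+1)+\sum_r\kappa_r(1-e^t)^r/r!=\sum_{r\le4}c_rt^r/r!+O(t^5).$$
Exponentiating gives the three means.

The explicit formulas show that $|\partial_\gamma\ell|\le C(L+|v|+\sqrt\gamma)^3$. Writing $D=|\Gamma-\kappa_1|$, we get
$$|\ell(\Gamma,y)-\ell(\kappa_1,y)|\le CD\,(L+|c_1|+\sqrt{\kappa_1}+D)^3.$$
Square this inequality and use $ED^2\le C\kappa_1$ and $ED^8\le C\kappa_1^4$. □

*Proof of Theorem 5.1.* Let $A_1,A_2\ge1$ be absolute constants, to be chosen in Step 2. Set
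$$L=A_1s,\quad\mu=A_2s^3,\quad m=\lfloor n/(4\mu)\rfloor,\quad k=m+1,\quad g=ms^4,\quad\varepsilon=(s^4/m)^{1/4}.$$
We may assume $m\ge2s^4$, since otherwise the claim is trivial for large $C$. Then $\varepsilon\le C(s^7/n)^{1/4}$.

Draw $\lambda_1,\dots,\lambda_m$ independently from the exponential distribution with mean $\mu$. Put $\Gamma_j=(1+1/\mu)\lambda_j$ and
$$\phi_\lambda(\vec y)=\sum_{j\le m}\ell(\Gamma_j,y_j).$$

We first study two models with independent observations: $x_j\sim\text{Poisson}(\lambda_j)$, and $w_j\sim N(\lambda_j,\lambda_j)$. In each, $\vec y$ is any randomized function of the observations. Let $E_*$ and $\operatorname{Var}_*$ be conditional on the observations and $\vec y$. Under this conditioning, the $\Gamma_j$ are independent and follow their posterior distributions. We check below that these satisfy Lemma A.1, and we write $\kappa_{r,j}$ and $c_{r,j}$ accordingly.

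Let $T=\sum_jc_{1,j}^4$. If $\sum_j\kappa_{1,j}^4\le Cm\mu^4$, then $\sum_j\kappa_{1,j}\le Cm\mu$ and $\max_j\kappa_{1,j}\le Cm^{1/4}\mu$. Since $\sum_jc_{1,j}^6\le T^{3/2}$, Lemma A.1 then gives
$$\frac{\operatorname{Var}_*\phi_\lambda}{(g+T)^2}\le C\,\frac{ms^{12}+m^{1/4}s^3T^{3/2}}{(g+T)^2}\le C\Big(\frac{s^4}m+\frac{s}{m^{1/4}}\Big)\le C\varepsilon.\tag{3}$$

*Step 1: Poisson observations.* The posterior of $\Gamma_j$ is Gamma$(x_j+1,1)$, with cumulants $\kappa_r=(r-1)!\,(x_j+1)$. Thus $c_2=c_3=c_4=0$, and
$$E_*\phi_\lambda=\sum_jc_{1,j}^2(c_{1,j}+L)^2\ge0.$$
For all real $u$ we have $u^4\le4u^2(u+L)^2+16L^4$. Hence $E_*\phi_\lambda+g\ge c(g+T)$.

Since $E(x_j+1)^8\le C\mu^8$, the condition for (3) holds with probability at least $1-C/m$. Conditional Chebyshev's inequality now yields
$$P(\phi_\lambda(\vec y)\le-g)\le C\varepsilon.\tag{4}$$

*Step 2: Gaussian observations.* Let $a=1+2/\mu$. Given $w_j=w$, the posterior density of $\lambda_j$ is proportional to $\lambda^{-1/2}\exp(-w^2/(2\lambda)-a\lambda/2)$. This function integrates to $\sqrt{2\pi/a}\,e^{-|w|\sqrt a}$, so the posterior cumulant generating function is
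$$-\tfrac12\log(1-2t/a)+|w|\big(\sqrt a-\sqrt{a-2t}\big).$$
With the convention $(-1)!!=1$, the cumulants of $\Gamma_j$ are therefore
$$\kappa_r=(1+1/\mu)^r\big[(2r-3)!!\,|w|\,a^{1/2-r}+2^{r-1}(r-1)!\,a^{-r}\big].$$
They satisfy Lemma A.1. Up to errors of size $O(1+|w|/\mu)$, the first four equal $|w|,|w|,3|w|,15|w|$. Up to errors of the same size, with $w_-=\max(-w,0)$,
$$c_1=y-w-2w_-,\qquad c_2=0,\qquad c_3=-|w|,\qquad c_4=3|w|.$$

Write $\langle\cdot\rangle$ for the average over $j\le m$. The constants in these error terms, and those from here through (5), do not depend on $A_1$ or $A_2$.

We have $Ew_j=\mu$ and $Ew_j^8\le C\mu^8$. Also $E(w_j)_-^8\le C$, because $\sqrt\lambda Z-\lambda\le Z^2/4$. So with probability at least $1-C/m$,
$$\langle w\rangle\ge\mu/2,\qquad\langle w^4\rangle\le C\mu^4,\qquad\langle w_-^4\rangle\le C.$$
Suppose these bounds hold and that $\langle(y-w)^4\rangle\le2s^4$. Then the condition for (3) holds, and
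$$\langle c_1^4\rangle\le Cs^4,\qquad\langle c_2^4\rangle\le C,\qquad\langle c_3^4+c_4^4\rangle\le C\mu^4,\qquad\langle c_3\rangle\le-\mu/2+C.$$
By Lemma A.1 and Hölder's inequality,
$$\langle E_*Q_2\rangle\le Cs^2,\qquad\langle E_*Q_3\rangle\le Cs^3-\mu/2,\qquad\langle E_*Q_4\rangle\le C(s^4+s\mu).$$
As $L\ge s$, there is an absolute constant $C_1$ such that
$$m^{-1}E_*\phi_\lambda\le C_1(L^2s^2+s\mu)-L\mu.\tag{5}$$

Choose $A_1=C_1+1$ and $A_2=C_1A_1^2+2$. Then $E_*\phi_\lambda\le-2g$ and $T\le Cg$. By (3) and Chebyshev's inequality,
$$P\big(\phi_\lambda(\vec y)>-g\ \text{ and }\ \langle(y-w)^4\rangle\le2s^4\big)\le C\varepsilon.\tag{6}$$

*Step 3: Fixed sample size.* Condition the prior on $\sum_j\lambda_j\le n/2$. This event has probability at least $1-1/m\ge1/2$. Set $\theta_j=\lambda_j/n$ for $j\le m$, and give the remaining mass $\theta_k\ge1/2$ to the last cell.

The table $\mathbf S$ is a vector of independent Poisson counts conditioned on having sum $n$. Its first $m$ coordinates therefore have density, relative to the model of Step 1, at most
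$$\frac{\max_iP(\text{Poisson}(n\theta_k)=i)}{P(\text{Poisson}(n)=n)}\le C.$$
In the same way, the first $m$ coordinates of $\mathbf W$ have density at most $\theta_k^{-1/2}\le\sqrt2$ relative to the model of Step 2.

In both cases the last coordinate is $n$ minus the sum of the others. So $M$ and $M'$ are randomized functions of the first $m$ coordinates, where $M$ is extended arbitrarily to counts whose sum exceeds $n$. Hence (4) and (6) hold for $M(\mathbf S)$ and $M'(\mathbf W)$, with larger constants.

Since $k\le2m$, the distortion assumption gives $\langle(y-w)^4\rangle\le2s^4$ with probability at least $1-\beta$. Averaged over the prior,
$$P\big(\phi_\lambda(M'(\mathbf W))\le-g\big)-P\big(\phi_\lambda(M(\mathbf S))\le-g\big)\ge1-\beta-C\varepsilon.$$
Some value of $\lambda$ attains this bound, and it supplies $\theta$ and $\phi$. □

### A.2. Proof of Lemma 5.4.

Couple the binomial draws for $x$ and $x'$ so that they differ by at most one. By quasi-convexity, it suffices to treat fixed values of $y$ that differ by at most one. Each $y_i$ then changes by at most one.

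By (2) and $b\le\tau$, the log-density of each light noise changes by at most $Cb^{-3}$. Each therefore contributes at most $C\alpha b^{-6}$.

For the jump noise, $a$ changes by at most $C\tau^{-3}\le Cb^{-3}$. Generate this noise by first choosing its mixture component.

- The derivatives of $\log p$ and $\log(1-p)$ in $a$ are bounded, so the choice contributes at most $C\alpha b^{-6}$.
- The first component is $N(-a,1)$, which contributes at most $C\alpha b^{-6}$.
- In the second component, $p$, $pa$ and $pa^2$ have bounded derivatives in $a$, and the bracket is at least $1/2$. Its log-density changes by at most $Cb^{-3}$, so it also contributes at most $C\alpha b^{-6}$.

Composition and post-processing give the claim, since $b^{-6}=\sigma^{-24/5}$. □

### A.3. Proof of Lemma 5.5.

Constants in this proof may depend on $\eta$. The case $\lambda>\sigma^7$ is trivial because $d_H^2\le2$.

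Suppose $\lambda<\sigma^{-7}$. Let $K_i$ be the law of $K(i)$, so that $K_0=N(0,\sigma^2)$. The law of $K(x)$ is within $\lambda^2$ of $(1-\lambda)K_0+\lambda K_1$ in total variation. By Lemma 5.4, this mixture has chi-squared divergence
$$\lambda^2\big(e^{D_2(K_1\|K_0)}-1\big)\le C\lambda^2$$
from $K_0$. Also $d_H^2(K_0,N(\lambda,\lambda+\sigma^2))\le C\lambda^2$. Since $d_H^2$ is at most $2d_V$ and at most the chi-squared divergence, the squared distance in the lemma is at most $C\lambda^2\le C\lambda/\sigma^7$.

Now assume $\sigma^{-7}\le\lambda\le\sigma^7$. Put
$$v=\lambda+\sigma^2,\qquad B=\log\sigma,\qquad\varepsilon=\sqrt{\lambda/\sigma^7}\in[\sigma^{-7},1].$$
Let $X=(K(x)-\lambda)/\sqrt v$ have density $f$, and let $F(z)=Ee^{zX}$. We will show that for $z=u+is$ with $|u|,|s|\le B$,
$$\big|F(z)e^{-z^2/2}-1\big|\le C\varepsilon(1+|z|)^6e^{s^2/4}.\tag{7}$$

*Step 1: The noise for a fixed $y$.* Let $t=z/\sqrt v$, so that $|t|\le2B/\sqrt v$. Define
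$$A_y(t)=E[e^{t\xi}\mid y]\,e^{-(b^2+2\tau^2)t^2/2}.$$
This is a product of three factors, one for each noise.

The transform $\hat q_r(z')=\int q_r(u')e^{z'u'-z'^2/2}\varphi(u')\,du'$ equals $z'^r+O(|z'|^{42})$ for $|z'|\le1$. Everywhere, it has modulus at most $Ce^{|z'|+|z'|^2/2}$. By (2), light noise with scale $b'$ and input $y'$ has factor
$$\psi(t)^{y'}+O(|b't|^{42})\qquad\text{if }|b't|\le1/2.\tag{8}$$
For jump noise with input $y'$, expand $pe^{-a\tau t}$ and use $p(a^3+a)=2y'/\tau^3$. Its factor is
$$1-y't^3/3+O\big((\tau^4+y'^2/\tau^2)|t|^4\big)\qquad\text{if }|\tau t|\le1\text{ and }|a\tau t|\le1.\tag{9}$$
A factor with input zero is exactly 1.

We claim that for $y\le6v$,
$$|A_y(t)-\psi(t)^y|\le C\varepsilon(1+|z|)^6.\tag{10}$$
Put $y_3'=y-y_1-y_2$. We compare the three factors with $\psi^{y_1}$, $\psi^{y_2}$ and $\psi^{y_3'}$. These powers are bounded, since $y|t|^3\le CB^3/\sigma\le1$.

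- *First factor.* We have $|bt|\le2B\sigma^{-1/5}\le\sigma^{-1/6}$. By (8), the error is at most $C\sigma^{-7}\le C\varepsilon$.
- *Second factor.* There is no error unless $y_2>0$. In that case $6v\ge m_1$, so $|\tau t|\le CB\sigma^{-1/5}\le\sigma^{-1/6}$. The error is again at most $C\sigma^{-7}$.
- *Third factor.* There is no error unless $y_3'>0$. In that case $v\ge c\sigma^3$, so $\lambda\ge v/2$ and $\sigma^{-2}\le C\varepsilon$. Since $y_3\le\sqrt{6vm_3}$, we have $|a\tau t|\le CB\sigma^{-1/4}\le1$, and (9) applies. Also
$$\psi(t)^{y_3'}=1-y_3't^3/3+O(v|t|^4+v^2|t|^6).$$
The error is therefore at most
$$(y_3'-y_3)|t|^3+C\sigma^{-2}(1+|z|)^6.$$
The first term vanishes unless $6v\ge m_3$. In that case it is at most $6|z|^3/\sqrt v\le C|z|^3\sqrt v\,\sigma^{-7/2}\le C\varepsilon|z|^3$.

The first two factors are bounded, so these estimates prove (10).

For $y>6v$ we use crude bounds. We always have $|bt|,|\tau t|\le2B$ and $|a\tau t|\le CB\sqrt\sigma$. So $|A_y(t)|\le e^\sigma\le e^{y/2}$, and also $|\psi(t)^y|\le e^{y/2}$. If $Y$ is Poisson with mean at most $v$, then
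$$E[e^{Y/2};\,Y>6v]\le e^{-3v}Ee^Y\le e^{-v}\le\varepsilon.$$
Together with (10), this shows that for every such $Y$,
$$E|A_Y(t)-\psi(t)^Y|\le C\varepsilon(1+|z|)^6.\tag{11}$$

*Step 2: Averaging over the count.* By (1) and the independence of $y$ and $x-y$,
$$F(z)e^{-z^2/2}-1=\exp\Big(\tfrac\lambda2(e^t-1)-\lambda(t+t^2/2)\Big)\,E\big[e^{ty}(A_y(t)-\psi(t)^y)\big].$$
Take absolute values and tilt the distribution of $y$ by $e^{y\operatorname{Re}t}$. The tilted distribution is Poisson with mean $\lambda e^{\operatorname{Re}t}/2\le v$, so (11) applies. The remaining factor has logarithm
$$\tfrac\lambda2(\operatorname{Re}e^t-1)+\tfrac\lambda2(e^{\operatorname{Re}t}-1)-\lambda\operatorname{Re}(t+t^2/2)=\tfrac\lambda4(\operatorname{Im}t)^2+O(\lambda|t|^3).$$
This is at most $s^2/4+C$, which proves (7).

*Step 3: Inversion.* Let $|u|\le B$ and $s\in\mathbb R$. The independent summands $x-y$ and $G$ give
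$$|F(u+is)|\le F(u)\exp\Big(-\tfrac\lambda2e^{u/\sqrt v}\big(1-\cos(s/\sqrt v)\big)-\frac{\sigma_0^2s^2}{2v}\Big).$$
The exponential is at most $e^{-s^2/16}$ for $|s|\le\pi\sqrt v$. Its integral over the remaining $s$ is at most $C\sqrt v\,e^{-\sigma^2}$. By (7), $F(u)e^{-u^2/2}\le CB^6$. Hence
$$e^{-u^2/2}\int_{|s|>B}|F(u+is)|\,ds\le CB^6\big(e^{-B^2/16}+\sqrt v\,e^{-\sigma^2}\big)\le C\sigma^{-7}.\tag{12}$$

Fourier inversion of the exponentially tilted density gives
$$\frac{f(u)}{\varphi(u)}=\int F(u+is)\,e^{-(u+is)^2/2}\,\varphi(s)\,ds.$$
Apply (7) for $|s|\le B$. For $|s|>B$, use (12) and $P(|Z|>B)\le C\sigma^{-14}$. We obtain
$$|f(u)/\varphi(u)-1|\le C\varepsilon(1+|u|)^6\qquad\text{for }|u|\le B.$$
Moreover, $P(|X|>B)\le(F(B)+F(-B))e^{-B^2}\le C\sigma^{-14}$. Therefore
$$d_H^2(X,Z)\le\int_{|u|\le B}(f/\varphi-1)^2\varphi+P(|X|>B)+P(|Z|>B)\le C\varepsilon^2.\qquad\square$$

### A.4. Proof of Lemma 5.6.

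Let $\mathbf V^*=\mathbf W^*+\sigma\mathbf Z$. Lemma 5.5 and subadditivity give $d_V(\mathbf V,\mathbf V^*)\le C_\eta\sqrt{n'/\sigma^7}$. Define
$$w_j=\frac{\lambda_j}{\lambda_j+\sigma^2},\qquad\omega^2=\sigma^2\sum_jw_j,\qquad\hat N(\vec v)=n'+\sum_jw_j(v_j-\lambda_j).$$
Note that $\lambda_j(1-w_j)=\sigma^2w_j$ and $\omega^2\ge\min(n',\sigma^2)/2$.

Given $\mathbf V^*$, the total $N^*$ is Gaussian with mean $\hat N(\mathbf V^*)$ and variance $\omega^2$. With $T=N-\hat N(\mathbf V)$, it therefore suffices to prove
$$d_V\big((\mathbf V,T+U),(\mathbf V,\omega Z)\big)\le C(\eta+1/\omega).\tag{13}$$

Write $V_j=x_j+\xi_j+G_j$. Then
$$T=\sum_j\big[(1-w_j)(x_j-\lambda_j)-w_j(\xi_j+G_j)\big].$$
Given $x_j$, the noise $\xi_j+G_j$ has mean zero and variance $\sigma^2$. Hence $ET^2=\omega^2$.

Define the likelihood ratios
$$L_j=\frac{\nu_{x_j+1}(\xi_j)}{\nu_{x_j}(\xi_j)}\,\exp\Big(\frac{G_j}{\sigma_0^2}-\frac1{2\sigma_0^2}\Big).$$
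They are independent and have mean 1, and the two factors of each are independent. Write $\|\cdot\|_2$ for the root mean square. By Lemma 5.4 with $\alpha=2$, the first factor is within $C\sigma^{-12/5}$ of 1 in this norm. The second is within $C\sigma^{-2}$ of $1+G_j/\sigma_0^2$. Thus
$$\|L_j-1-G_j/\sigma_0^2\|_2\le C\sigma^{-2}.$$
Since $E\xi_j^2=\sigma^2-\sigma_0^2\le3\eta^2\sigma^2$, it follows that
$$\|\sigma^2(L_j-1)-\xi_j-G_j\|_2\le C\eta\sigma,\qquad\|\sigma^2(L_j-1)\|_2\le C\sigma.\tag{14}$$

The Poisson identity $E[x_jh(x_j)]=\lambda_jEh(x_j+1)$, followed by a change of measure in $(\xi_j,G_j)$, gives
$$E[x_j\Psi(\mathbf V,N)]=\lambda_jE[L_j\Psi(\mathbf V,N+1)]$$
for every bounded $\Psi$. Multiply by $1-w_j$ and sum over $j$. With $D=\sum_j(1-w_j)x_j$ and $J=\sigma^2\sum_jw_jL_j$, this becomes
$$E[D\,\Psi(\mathbf V,N)]=E[J\,\Psi(\mathbf V,N+1)].\tag{15}$$
Moreover, $D-J-T=\sum_jw_j[\xi_j+G_j-\sigma^2(L_j-1)]$ is a sum of independent centered terms. By (14) and $w_j\le1$,
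$$\|D-J-T\|_2\le C\eta\omega,\qquad\|J-\omega^2\|_2\le C\omega.\tag{16}$$

Fix a Borel set $\mathcal A\subseteq\mathbb R^k\times\mathbb R$. For each $\vec v$, Stein's equation
$$\omega^2h'(t)-th(t)=\mathbb 1_{\mathcal A}(\vec v,t)-P((\vec v,\omega Z)\in\mathcal A)$$
has an absolutely continuous solution $h=h_{\vec v}$ with $|h|\le\sqrt{\pi/2}/\omega$ and $|h'|\le2/\omega^2$ [Chen et al., 2011, Lemma 2.4]. The integral formula for this solution is jointly measurable in $(\vec v,t)$.

Evaluate the equation at $(\mathbf V,T+U)$. Averaging $h'(T+U)$ over $U$ gives $\Delta h=h(T+1)-h(T)$. Replacing $(T+U)h(T+U)$ by $Th(T)$ changes the expectation by at most $\sup|h|+E|T|\sup|h'|\le C/\omega$. The difference of the two probabilities of $\mathcal A$ in (13) is therefore
$$E[\omega^2\Delta h-Th(T)]+O(1/\omega).$$
Apply (15) with $\Psi(\vec v,i)=h_{\vec v}(i-\hat N(\vec v))$ to get
$$E[\omega^2\Delta h-Th(T)]=E[(\omega^2-J)\Delta h]+E[(D-J-T)h(T)].$$
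By (16), the right side has absolute value at most $C/\omega+C\eta$. This proves (13). □

### A.5. Proof of Theorem 5.2.

We use the table mechanism of Section 5.3, with $\sigma_*=(1+\eta)\sigma$ in the role of the theorem's noise level. Take $n$ and $\sigma$ large in terms of $\eta$.

*Privacy.* The variables $N$ and $U$ and the retained indices do not depend on the data. Given them, changing one record changes at most two counts, each by one. By Lemma 5.4 and the facts in Section 3.1, $M$ satisfies $\rho$-zCDP with
$$\rho=\sigma_0^{-2}+C\sigma^{-24/5}\le(1+C\eta)\,\sigma_*^{-2}.$$

*Accuracy.* Extend the data to an infinite i.i.d. sequence. The counts of its first $N$ records are independent Poisson$(n'\theta_j)$ variables. The mechanism returns $\vec0$ whenever $N>n$. So $M(\mathbf S)$ has the distribution of a fixed randomized function of the pair $(\mathbf V,N+U)$ in Lemma 5.6.

Apply the same function to $(\mathbf W^*+\sigma\mathbf Z,N^*)$. With probability at least $1-\eta$, we have $|N^*-n'|\le\sqrt{n/\eta}$, and then $r=n/N^*$ lies in $[1,1+\eta]$. Given $N^*$, the vector $\mathbf W^*$ is Gaussian with mean $N^*\theta$ and covariance $n'\Sigma_\theta$. For such $N^*$, the output therefore has conditional distribution
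$$N\big(n\theta,\ (1+\gamma)n\Sigma_\theta+\sigma_*^2\mathbf I\big),\qquad\gamma=\frac{r^2n'}n-1,\qquad|\gamma|\le\frac C{\sqrt{\eta n}}\le\frac12.$$

Let $e_i$ be the eigenvalues of $n\Sigma_\theta(n\Sigma_\theta+\sigma_*^2\mathbf I)^{-1}$. They lie in $[0,1]$ and sum to at most $n/\sigma^2$. The Kullback-Leibler divergence of the displayed distribution from that of $\mathbf W+\sigma_*\mathbf Z$ is
$$\tfrac12\sum_i\big(\gamma e_i-\log(1+\gamma e_i)\big)\le\gamma^2n/\sigma^2\le C/(\eta\sigma^2).$$
Pinsker's inequality and Lemma 5.6 now give, for all $k$ and $\theta$,
$$d_V\big(M(\mathbf S),\ \mathbf W+\sigma_*\mathbf Z\big)\le C\eta+C_\eta\Big(\sqrt{n/\sigma^7}+\frac1\sigma+\frac1{\sqrt n}\Big),$$
where $C$ is absolute.

Choose $\eta$ so that $C\eta\le\delta/2$ in both the privacy and the accuracy bounds. Then choose $C_\delta$ so large that $n\ge C_\delta$ and $\sigma_*^7\ge C_\delta n$ imply all the size requirements above and make the second term at most $\delta/2$. □
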